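# Stationary Deep Distributed Convolutional Neural Networks: Universality of a Single Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deep distributed convolutional neural network shares its weights within each layer and has a separate bias on each connection. We ask what remains of its approximation power when the biases are shared like the weights and all layers are equal. We prove that there is one rational filter mask and one rational bias mask whose iteration is universal in every input dimension $d$. Only the linear output coefficients depend on the target function. The hidden layers stay bounded, and every continuous $f$ is approximated with coefficient vectors of Euclidean norm at most $2\|f\|_\infty$. At depth $J$ the error for Hölder functions of any order $r>0$ is $O(J^{-r/d})$, which is optimal for hidden layers chosen independently of the target. Filter length two suffices if a fixed block of layers is repeated. With one bias in place of the bias mask, no single repeated layer is universal in this stable sense.

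Keywords: deep distributed convolutional neural networks, parameter sharing, universality, filter mask, Kolmogorov width

Mathematics Subject Classification 2020: 68T07, 41A25, 41A46

## 1 Introduction and Main Results

Let $\sigma(u)=\max\{u,0\}$, let $s\in\mathbb N$ be a filter length, and put $d_j=d+js$. The **deep distributed convolutional neural network** (DDCNN) of Zhou [13] maps $x\in\mathbb R^d$ to vectors $\Phi^{(j)}(x)=(\phi_i^{(j)}(x))_{i=1}^{d_j}$ by

$$\phi_i^{(1)}(x)=\sum_{k=1}^d w^{(1)}_{i-k}x_k,\qquad \phi_i^{(j)}(x)=\sum_{k=1}^{d_{j-1}}w^{(j)}_{i-k}\,\sigma\left(\phi_k^{(j-1)}(x)-b_{k,i}^{(j-1)}\right),\quad j\ge2. \tag{1.1}$$

Each filter mask $w^{(j)}$ vanishes outside $\{0,\dots,s\}$. The hypothesis space $\mathcal H_J$ consists of the functions

$$f_{J,c}(x)=\sum_{k=1}^{d_J}c_k\,\sigma\left(\phi_k^{(J)}(x)-b_k^{(J)}\right),\qquad c\in\mathbb R^{d_J}. \tag{1.2}$$

If $b_{k,i}^{(j-1)}$ does not depend on $i$, this is an ordinary deep convolutional neural network (DCNN).

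Universality of DDCNNs was proved in [13], with masks and biases constructed for each target function and each accuracy. DCNNs were then shown to be universal as well [14]. Yang and Zhou [9] obtained for them the rate $J^{-r/d}$ on Hölder classes of order $r<(d+3)/2$. These results might suggest that distributed biases add nothing.

The biases in (1.1) form a band matrix with one entry for each entry in the band of the convolution matrix. So they can be given the same Toeplitz structure, and a layer is then described by $2s+2$ numbers, whatever its width. It now makes sense to use the same layer at every depth and in every dimension. We ask whether one such layer can be universal.

**Definition 1.** *Layer $j$ of a DDCNN has a **bias mask** $(b_m)_{m=0}^s$ if $b^{(j-1)}_{k,i}=b_{i-k}$ for $0\le i-k\le s$. A DDCNN is **stationary** if all layers have the same filter mask $w$, all layers $j\ge2$ have the same bias mask $b$, and all biases in (1.2) equal one number $b_*$.*

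Write $\Omega=[-1,1]^d$. Larger cubes are covered by scaling the biases. For $r=r_0+r_1$ with $r_0\in\mathbb Z_+$ and $0<r_1\le1$, let $C^r(\Omega)$ be the space of restrictions to $\Omega$ of functions in the Hölder space $C^{r_0,r_1}(\mathbb R^d)$.

**Theorem 1.** *There is an absolute constant $s_0$ such that for every $s\ge s_0$ some stationary DDCNN with rational $w,b,b_*$, whose bias mask takes four values, has the following properties in all dimensions $d\in\mathbb N$ simultaneously.*

(a) *The numbers $|\phi_i^{(j)}(x)|$ are bounded uniformly in $d,j,i$ and $x\in\Omega$.*

(b) *For every $f\in C(\Omega)$ there are $c^{(J)}\in\mathbb R^{d_J}$ such that*
$$\|c^{(J)}\|_2\le2\|f\|_{C(\Omega)}\qquad\text{and}\qquad\lim_{J\to\infty}\|f-f_{J,c^{(J)}}\|_{C(\Omega)}=0 .$$

(c) *For every $r>0$, $f\in C^r(\Omega)$ and $J\in\mathbb N$,*
$$\inf_{f^*\in\mathcal H_J}\|f-f^*\|_{C(\Omega)}\le C_{d,r}\|f\|_{C^r(\Omega)}J^{-r/d}.$$

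The order in (c) is that of the Kolmogorov width: no linear spaces of dimension $d+Js$ do better (Remark 1). Thus the rate of [9] is attained for every $r$ without any trainable hidden parameter.

Our constant $s_0$ is large. The shortest filters considered in [13] suffice if the period is allowed to exceed one.

**Theorem 2.** *There are $j_0,j_1\in\mathbb N$ and a DDCNN with $s=2$, rational filter and bias masks, and zero biases in (1.2), such that layers $j$ and $j+j_1$ have the same masks for all $j>j_0$, and (a), (b), (c) hold in all dimensions for the depths $J\in j_0+j_1\mathbb N$.*

Distributed biases are needed in Theorem 1.

**Theorem 3.** *No stationary network with $b_0=\dots=b_s$ satisfies both (a) and (b) in all dimensions, even if the bound in (b) is relaxed to $\sup_J\|c^{(J)}\|_2<\infty$.*

The closest earlier results concern repetition of a fully connected block. Zhang, Lu and Zhao [12] reach the rate $J^{-1/d}$ for Lipschitz functions with a block that depends on the target and the accuracy. Abadie, Hutter and Bölcskei [1] use one recurrent network per target for all accuracies, and [15] obtains the rate $J^{-r/d}$ with one recurrent layer per target. In these works the repeated block encodes the target. At bounded width this is unavoidable if the error is to tend to zero, since spaces of bounded dimension cannot converge to all of $C(\Omega)$.

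Target-independent hidden weights occur in random feature models [4] and in networks with learned biases [8]. There the number of distinct hidden parameters grows with the accuracy. Cellular automata were proposed as untrained feature maps in [11]. To our knowledge, Theorem 1 is the first universality theorem in which one finite list of hidden parameters serves all targets, accuracies and dimensions.

## 2 Novelty of Analysis

We regard depth as time and show that the network computes its own Fourier basis. At depth $J$ it contains very accurate copies of the functions $\cos(k\cdot u\pm1)$, for all $k\in\mathbb Z^d$ of size up to a multiple of $J^{1/d}$. Here $u$ is an invertible affine function of $x$. There are two difficulties.

1. The layer does not know $d$, and each basis function may occupy only $O_d(1)$ neurons. In Section 3 the input passes as a stream along a row of identical cells. Each cell reads its task from the binary digits of its own position.

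2. The row of cells must arise in a single channel, with no bias depending on position, and without destroying the input. In Section 4 the four bias values separate four ranges of amplitude. The moving right boundary creates one large neuron per layer. This neuron sustains itself and supplies the biases of one cell. The input stays at low amplitude and drifts into the first cell.

Several ingredients are known. Suppressing a connection by a large bias comes from [13]. Rows of identical processors are the iterative arrays of automata theory [3]. We use the stacks of Siegelmann and Sontag [7] and Yarotsky's approximation of the square [10]; machines combining discrete control with real registers are also used in [1]. That zero padding reveals position is observed in [5] and used for universality in [2]. The moving marker in Section 5 follows the idea of globally controlled arrays [6].

The constructions rely on exact parameter values, and we have not optimized $s_0$ or $C_{d,r}$.

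## 3 Recurrent Arrays Generating Fourier Features

Call a sequence $\rho:\mathbb Z\to[0,3]$ **admissible** if $\rho(t)=0$ for $t\le1$ and $\rho(2)\ge1$.

**Definition 2.** *An **array** of size $q$ consists of $a\in\mathbb Q^q$ and $A,A'\in\mathbb Q^{q\times q}$, where $A$ has zero diagonal and $A'$ is strictly upper triangular. Its states $z_n(t)\in\mathbb R^q$ satisfy $z_0(t)=0$, $z_n(t)=0$ for $t\le n$, and*

$$z_n(t+1)=\sigma(\zeta_n(t+1)),\qquad \zeta_n(t+1)=Az_n(t)+A'z_{n-1}(t)+a+\delta_{n,1}\rho(t)e_1 \tag{3.1}$$

*for $t\ge n\ge1$. It is **bounded** if $\|\zeta_n(t)\|_\infty\le M$ for some $M\in\mathbb N$, all $t>n\ge1$ and all admissible $\rho$.*

**Theorem 4.** *There is $q\in\mathbb N$ such that for every odd $t_0\ge3$ there are a bounded array of size $q$ and a constant $C_0$ with the following property. Let $d,\ell\in\mathbb N$ and $t\ge C_04^d2^{d\ell}$. For every $k\in\mathbb Z^d$ with $\|k\|_\infty<2^{\ell-1}$ and every $\varepsilon\in\{-1,1\}$, there are two components of the states at time $t$ whose difference $Y_{k,\varepsilon}$ satisfies*

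$$|Y_{k,\varepsilon}-\cos(k\cdot u+\varepsilon)|\le2^{-2^{d\ell/2}},\qquad u=(\rho(t_0+1),\dots,\rho(t_0+d)), \tag{3.2}$$

*for all admissible $\rho$. Different pairs $(k,\varepsilon)$ use disjoint pairs of components.*

It will matter that $q$ does not depend on $t_0$.

### 3.1 Programs

Fix $h\in\mathbb N$. Consider cells $n=1,2,\dots$ that run the same finite program, one line per step $\tau=0,1,\dots$. Let $v_n(\tau)$ be the vector of real registers of cell $n$ before step $\tau$, with $v_n(0)=0$ and $v_0(\tau)=0$. The arguments available at step $\tau$ are

$$v_n(\tau),\qquad v_{n-1}(\tau),\qquad \rho(2(\tau-hn)+1),\qquad\rho(2(\tau-hn)+2). \tag{3.3}$$

A line assigns to each register a linear combination of terms $\sigma(E)$, with $E$ affine in (3.3). Affine assignments are included, since $E=\sigma(E)-\sigma(-E)$. The line also selects one of two next lines, according as a further affine function of (3.3) is $\ge1$ or $\le0$. All coefficients are rational. The program is **valid** if, for every admissible input, one of these alternatives always holds and all registers stay in $[-3,3]$.

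**Lemma 1.** *For a valid program there is a bounded array in which each entry of $v_n(\tau)$ is the difference of two fixed components of $z_n(n+1+2\tau)$, and also of two other fixed components of $z_{n+1}(n+2+2\tau)$. Its size depends only on $h$ and the numbers of registers, lines and terms.*

*Proof.* The indicators of the two outcomes of a test $E$ are $\sigma(E)-\sigma(E-1)$ and $\sigma(1)-\sigma(E)+\sigma(E-1)$. So the new registers and the indicators of the next line are linear combinations of finitely many terms $\sigma(E_{l,\nu})$ belonging to the current line $l$.

The array has the following components. Each right side is evaluated at the previous time.

- A delay line $D^1,\dots,D^{2h+1}$. Here $D^{i+1}$ copies $D^i$, and $D^1$ copies $D^{2h+1}$ of the left neighbour, or $\rho$ in cell 1.
- A component $O$ with $O\leftarrow1$.
- Components $G_{l,\nu}\leftarrow\sigma(E_{l,\nu}-M_0(1-I_l))$. Here $E_{l,\nu}$ is evaluated at $V^+-V^-$, $R^+-R^-$, $D^{2h+1}$, $D^{2h}$, and $M_0\in\mathbb N$ bounds all $E_{l,\nu}$ for arguments in $[-3,3]$.
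- Vectors $V^\pm\leftarrow\sigma(\pm F(G))$, where $F(G)$ is the sum over $l$ of the combinations of the $G_{l,\nu}$ giving the new registers.
- Line indicators $I_l\leftarrow\sigma(F_l(G)+\delta_{l,1}(1-O))$, where $F_l(G)$ is the corresponding sum for the indicator of line $l$.
- Vectors $R^\pm$ that copy $V^\pm$ of the left neighbour.

At time $n+1$, cell $n$ has $I_1=1$ and $G=0$. Induction gives the following alternation. At time $n+1+2\tau$ the four arguments above equal (3.3), the $I_l$ indicate the current line, and $G=0$. One time later $V^\pm=0$ and all $I_l=0$, while $G_{l,\nu}$ equals $\sigma(E_{l,\nu})$ for the current line and $0$ for the others. In particular all components are bounded.

The required differences are $V^+-V^-$ and $R^+-R^-$. No component feeds itself, so $A$ has zero diagonal. Listing $D^1$ first and $R^\pm$ next makes $A'$ strictly upper triangular. □

A counter $N\in\mathbb Z_+$ is stored as $X=2^{-N}$. It is changed by halving or doubling and tested for zero by $2X-1$. Following [7], a binary stack $a_1\dots a_N$ is stored as $X=\sum_i(2a_i+1)4^{-i}$. The tests $4X$ and $4X-2$ detect a nonempty stack and a top digit 1, and pushing or popping a known digit is affine. Two stacks form a tape, so a program can run any fixed Turing machine with constant slowdown.

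For squaring, let $y\in[-1,1]$, $g_0=|y|$ and $g_{\nu+1}=2g_\nu-4\sigma(g_\nu-\frac12)$. As shown in [10], $S_N(y)=g_0-\sum_{\nu=1}^N4^{-\nu}g_\nu$ is the piecewise linear interpolant of $y^2$ at the multiples of $2^{-N}$. Hence

$$0\le S_N(y)\le1,\qquad|S_N(y)-y^2|\le4^{-N-1}. \tag{3.4}$$

The pair $(X,X')=(4^{-\nu}g_\nu,4^{-\nu})$ is advanced by $(X,X')\leftarrow(X/2-\sigma(X-X'/2),X'/4)$. So a program with $N$ in a counter computes $S_N(y)$ in $O(N)$ steps.

### 3.2 Computing the features

*Proof of Theorem 4.* Cell $n$ carries out four stages and then keeps its registers unchanged.

*Stage 1: finding the task.* The first line sets registers $U$ and $X$ to 1. The second line halves $X$, replaces $U$ by the left neighbour's $U$, and is repeated as long as that value is 1. By induction on $n$, cell $n$ has $U=1$ before step $\tau$ exactly when $1\le\tau\le n$. So it executes the second line $n$ times and obtains the counter $n$.

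The cell converts $n$ to binary by $n$ increments, in $O(n)$ steps in total. It checks whether the expansion has the form

$$\underbrace{1\cdots1}_{d}\;0\;\kappa_1\cdots\kappa_d\;e\;\iota , \tag{3.5}$$

where the words $\kappa_1,\dots,\kappa_d$ have a common length $\ell\ge1$, $e$ is one digit, and $\iota$ is a word of length $d$ with value $i\in\{1,\dots,d\}$. Such a decomposition is unique. If there is none, the cell stops. Otherwise, reading words as integers, put

$$k_\nu=\kappa_\nu-2^{\ell-1},\qquad\varepsilon=2e-1,\qquad\lambda=(\ell+2)d+2,\qquad L=2^{\lceil\lambda/2\rceil+2}.$$

Since $2^{\lambda-1}\le n<2^\lambda$, we have

$$4\sqrt n\le L\le8\sqrt n,\qquad 1+3\sum_{\nu=1}^d|k_\nu|\le n\le 2^L. \tag{3.6}$$

The cell loads $|k_i|$, $L$ and $\lfloor i/2\rfloor$ into counters. It changes the last counter to $(t_0-3)/2+\lfloor i/2\rfloor$ by one multiplication with $2^{-(t_0-3)/2}$. This coefficient is the only place where $t_0$ enters the program.

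Parsing takes time polynomial in $\log n$, and loading takes $O(n)$ steps. So Stage 1 takes at most $hn$ steps for an absolute constant $h$. The stage does not use the input, and we take this $h$ in (3.3).

*Stage 2: catching one entry.* The cell waits until the last argument in (3.3) is at least 1. This happens at step $hn$. It then repeats one line that stores both input arguments, tests the last counter for zero, and decrements it. The cell leaves this line at step $hn+(t_0-1)/2+\lfloor i/2\rfloor$. The entry $u_i=\rho(t_0+i)$ is then the first stored argument if $i$ is even, and the second if $i$ is odd.

*Stage 3: forming the phase.* By $L$ halvings and $|k_i|$ additions or subtractions, the cell forms $Z=2^{-L}k_iu_i$. If $i=1$, it adds $2^{-L}\varepsilon$. If $i>1$, it waits until the left neighbour has raised a flag and adds that neighbour's $Z$. It then raises its own flag.

For $i>1$, the expansion of $n-1$ is (3.5) with $i-1$ in place of $i$. So a cell with $i=d$ obtains $Z=2^{-L}(k\cdot u+\varepsilon)$. By (3.6), all partial sums have modulus at most $n2^{-L}\le1$.

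*Stage 4: taking the cosine.* If $i=d$, the cell computes

$$Y_0=1-\tfrac12S_{2L}(Z),\qquad Y_{\nu+1}=2S_{2L}(Y_\nu)-1,\quad0\le\nu<L.$$

All $Y_\nu$ lie in $[-1,1]$. By (3.4), the errors $\Delta_\nu=|Y_\nu-\cos(2^\nu Z)|$ satisfy $\Delta_0\le Z^4/24+16^{-L}$ and $\Delta_{\nu+1}\le4\Delta_\nu+16^{-L}$. Using (3.6) and $n\le2^{3\sqrt n/2}$, we get

$$\Delta_L\le4^{-L}\left(\frac{n^4}{24}+\frac43\right)\le2n^42^{-8\sqrt n}\le2^{-\sqrt n}\le2^{-2^{d\ell/2}}.$$

The program is valid. Cell $n$ finishes within $O(n+t_0+L^2)=O(n+t_0)$ steps, because passing the flags adds only $O(d)$ steps. Each $(k,\varepsilon)$ in the theorem corresponds to its own cell $n<4\cdot4^d2^{d\ell}$ with $i=d$. Lemma 1 gives the required components at all later times, of either parity. The size of the array does not depend on $t_0$. □

## 4 The Stationary Layer

### 4.1 Constructing the masks

With $q$ from Theorem 4, put

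$$P=20\cdot2^q,\qquad p_\alpha=5(2^q-2^{q-\alpha}),\quad\alpha=-1,0,\dots,q.$$

The $p_\alpha$ increase with $\alpha$, and $p_0=0$. A nonzero difference of two powers of 2 determines both powers, and $|p_\beta-p_\alpha|<P/2$. Therefore

$$\text{the differences }p_\beta-p_\alpha,\ \alpha\ne\beta,\text{ are nonzero and pairwise distinct modulo }P. \tag{4.1}$$

Take the array of Theorem 4 for $t_0=P+1$, with bound $M$. Set

$$\Lambda=8(M+4)\Big(1+\sum_{\alpha,\beta}\big(|A_{\beta\alpha}|+|A'_{\beta\alpha}|\big)\Big),\qquad\theta=\Lambda-M-1.$$

Let $K\ge P$ be any integer with $2^K\ge3\Lambda$, and let $s=K+P$. This covers all $s$ from some absolute constant $s_0$ on.

We call $(w_m,b_m)$ the **tap** with **offset** $m-K$. The taps are as follows, and all unlisted weights are zero.

| kind | offset | weight | bias |
|---|---|---|---|
| drift | $1$ | $-1/8$ | $-8\Lambda$ |
| drift | $2$ | $1/8$ | $-8\Lambda$ |
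| signal | $p_1-p_{-1}$ | $1$ | $\theta-3$ |
| signal | $p_\beta-p_\alpha$, if $A_{\beta\alpha}\neq0$ | $A_{\beta\alpha}$ | $\theta$ |
| signal | $P+p_\beta-p_\alpha$, if $A'_{\beta\alpha}\ne0$ | $A'_{\beta\alpha}$ | $\theta$ |
| lifting | $0$ | $\Lambda$ | $\Lambda-1$ |
| lifting | $p_{-1}$ | $\theta-1$ | $\Lambda-1$ |
| lifting | $p_\beta$, for $1\le\beta\le q$ | $\theta+a_\beta$ | $\Lambda-1$ |
| blocking | $p_\beta-2$ and $p_\beta-1$, for $0\le\beta\le q$ | $-11\Lambda$ | $\Lambda-1$ |
| blocking | $P+p_{-1}-1$ and $P+p_{-1}$ | $-11\Lambda$ | $\Lambda-1$ |

The offsets are distinct, by (4.1) and their residues modulo 5. The smallest is $p_{-1}$. All are at most $P-5$, because $A'$ is strictly upper triangular.

We first feed this network with $\eta x$, where $x\in\Omega$ and $\eta=1/\|w\|_1\le1$. Put $t=j-1$, and write $\psi_t(y)$ for the component $\phi_i^{(j)}$ at the **site** $y=i-Kj-d-2$. The sites present at time $t$ are

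$$l_t\le y\le(t+1)P-2,\qquad l_t=-K(t+1)-d-1.$$

A tap with offset $\mu$ connects site $y$ at time $t$ to site $y+\mu$ at time $t+1$. Initially

$$\psi_0(y)=\eta\sum_\mu w_{K+\mu}\,x_{y-\mu+d+2}, \tag{4.2}$$

with $x_k=0$ for $k\notin\{1,\dots,d\}$. So $|\psi_0|\le1$, and $\psi_0(y)=0$ for $y\ge P-6$.

### 4.2 The input stream

The input will be read at the site $y_*=P+p_{-1}$, and only the drift taps will act to its left. Accordingly, define $\chi_t:\mathbb Z\to\mathbb R$ by $\chi_0=\psi_0$, extended by zero, and

$$\chi_{t+1}(y)=\tfrac18\big(\chi_t(y-2)-\chi_t(y-1)\big)-\Lambda\,\delta_{y,\,l_t+1}. \tag{4.3}$$

The last term accounts for the missing site at the left boundary. Put $\rho(t)=2+\chi_t(y_*)$ for $t\ge2$, and $\rho(t)=0$ otherwise.

**Lemma 2.** *We have $1\le\rho(t)\le3$ for $t\ge2$. The map $x\mapsto u=(\rho(t_0+i))_{i=1}^d$ is affine and invertible.*

*Proof.* The linear part of (4.3) has norm $1/4$ on $\ell^\infty$ and moves supports by at most two sites. So $\psi_0$ contributes at most $4^{-t}$ to $|\chi_t(y_*)|$. Each source term lies more than $K$ sites to the left of $y_*$, and there is one per step. Together they contribute at most $\Lambda\sum_{\nu\ge K/2}4^{-\nu}\le4/9$. This gives the first claim.

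Up to a constant, $\chi_t(y_*)$ is a combination of the values $\psi_0(y)$ with $y\le y_*-t$, and $\psi_0(y_*-t)$ has coefficient $(-8)^{-t}$. The smallest offset is $p_{-1}$, with weight $\theta-1\neq0$. Take $t=P+1+i$ with $1\le i\le d$. By (4.2), $u_i$ depends only on $x_1,\dots,x_{d+1-i}$, and the coefficient of $x_{d+1-i}$ is nonzero. □

### 4.3 Growth of the array

At time $t$ we call the following sites **active**:

- the **beacons** $nP$, for $1\le n\le t$;
- the sites $nP+p_\beta$, for $1\le n\le t-1$ and $1\le\beta\le q$;
- the site $y_*$, if $t\ge2$.

A site is **blocked** if it equals $nP+\mu$ with $1\le n\le t-1$ and $\mu$ a blocking offset. Blocked sites come in adjacent pairs, stay blocked, and are never active. All other sites present are **free**.

**Lemma 3.** *Let the array be driven by the sequence $\rho$ of Lemma 2. For every $t\ge0$:*

(i) *At active sites, $\psi_t(nP)=\Lambda$, $\psi_t(nP+p_\beta)=\theta+\zeta_{n,\beta}(t)$ and $\psi_t(y_*)=\theta-3+\rho(t)$.*

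(ii) *Blocked sites have values in $[-13\Lambda,-8\Lambda]$.*

(iii) *Free sites have values in $[-2\Lambda,\Lambda/2]$.*

(iv) *$\psi_t(y)=\chi_t(y)$ for $l_t\le y<y_*$.*

(v) *If $t\ge1$, then $\psi_t(y)=0$ at all sites $y\ge tP-2$ other than $tP$.*

*Proof.* The case $t=0$ follows from (4.2). Assume the statements at time $t$. We first list what each kind of tap transmits.

All values are at most $\Lambda$, and only beacons exceed $\Lambda-1$. So a lifting or blocking tap transmits exactly its weight from a beacon, and nothing from any other site.

Since $\theta-3>\Lambda/2$, signal taps transmit only from active sites. Each transmits at most $M+4$ times the modulus of its weight. Their total contribution to any site thus has modulus at most $\Lambda/8$. By (4.1), a signal tap with offset congruent to $p_\beta-p_\alpha$ joins two sites of the form $nP+p_\gamma$ only if its source has $\gamma=\alpha$ and its target has $\gamma=\beta$.

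Call a site *silent* if it is blocked or absent at time $t$. The drift taps contribute to site $y$ the amount

$$D(y)=\tfrac18\sigma(\psi_t(y-2)+8\Lambda)-\tfrac18\sigma(\psi_t(y-1)+8\Lambda),$$

where the term of a silent site is zero. Always $|D(y)|\le9\Lambda/8$. If neither $y-1$ nor $y-2$ is silent, then $D(y)=(\psi_t(y-2)-\psi_t(y-1))/8$. We now check the sites at time $t+1$.

*The right end.* Active sites are at most $tP$, so sites $y\ge(t+1)P-2$ receive only $D(y)$. The last three sites present at time $t$ have value zero, by (v) or, for $t=0$, by (4.2). Hence $D(y)=0$ for these $y$, except at $y=(t+1)P$. There $y-2$ is present and $y-1$ is absent, so $D(y)=\Lambda$. This proves (v) and creates the new beacon.

*The left part.* Sites $y<y_*$ are free. No tap other than a drift tap transmits to a site $y\le y_*$, except that the first beacon adds $\theta-1$ at $y_*$ when $t\ge1$. Indeed, $y_*$ has value at most $\theta$ and so transmits only to the right, all other active sites are at least $P$, and all other offsets exceed $p_{-1}$. Comparison with (4.3) proves (iv) and the formula at $y_*$.

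*The sites $nP+p_\beta$ with $1\le n\le t$ and $0\le\beta\le q$.* The two preceding sites are blocked if $n<t$, and have value zero by (v) if $n=t$. So $D=0$. For $\beta=0$ no signal arrives, and the value is $\Lambda$. For $\beta\ge1$ the value is

$$\theta+a_\beta+(Az_n(t))_\beta+(A'z_{n-1}(t))_\beta+\delta_{n,1}\delta_{\beta,1}\rho(t)=\theta+\zeta_{n,\beta}(t+1).$$

Sources that are not active contribute zero here, in agreement with $z_0(t)=z_t(t)=0$ and $\rho(1)=0$. This completes (i).

*Blocked sites.* Each receives $-11\Lambda$ from exactly one beacon. A site $nP+p_{-1}$ may also receive $\theta-1\in(0,\Lambda)$. The remaining contributions have modulus at most $10\Lambda/8$. This gives (ii).

*Free sites.* These receive nothing from lifting or blocking taps. If neither preceding site is silent, then $|D(y)|\le3\Lambda/8$. If $y-2$ is silent, then $-9\Lambda/8\le D(y)\le0$. Adding the signal contribution gives (iii) in both cases. In the remaining case $y-1$ is silent and $y-2$ is not. Then $y$ is the second site of a blocked pair or the new beacon, so it is not free. □

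Finally, multiply all biases by $1/\eta$ and set $b_*=\theta/\eta$. Since $\sigma$ is positively homogeneous, the resulting stationary DDCNN with input $x\in\Omega$ has components $\psi_t(y)/\eta$. They are bounded by $13\Lambda/\eta$, and

$$z_{n,\beta}(J-1)=\eta\,\sigma\big(\phi_i^{(J)}(x)-b_*\big),\qquad 1\le n\le J-2, \tag{4.4}$$

where $i$ is the index of the site $nP+p_\beta$. None of the parameters depends on $d$.

## 5 Periodic Layers of Filter Length Two

Let $s=2$, and recentre each layer so that its offsets are $-1,0,1$. A layer with nonnegative biases sees only the positive part of its input and treats absent sites as zeros. We may therefore work with finitely supported nonnegative sequences on $\mathbb Z$ and the layers

$$\psi(y)\leftarrow\sigma\big(\psi(y)+g\,\sigma(\psi(y\pm1)-b)\big),\qquad g,b\in\mathbb Q,\ b\ge0. \tag{5.1}$$

Put $P=3q+4$ in this section. Consider sequences $\psi=v+\Lambda\mathbf 1_S$, where $0\le v\le V$ and $S=\{p+nP:1\le n\le N\}$. We call $v$ the **content** and the sites of $S$ **markers** of level $\Lambda$. All constants below are rational.

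**Lemma 4.** *Each of the following operations is performed by finitely many layers (5.1), independent of $N$ and $v$, provided that $\Lambda$ is large enough in terms of $V$ and the operation. All other contents are unchanged.*

(i) *For every marker $y$ and its neighbour $y'$ on a prescribed side, $v(y')\leftarrow\sigma(v(y')+\alpha v(y)+\gamma)$.*

(ii) *All markers move by one site in a prescribed direction, and their level becomes $3\Lambda/2$.*

(iii) *For distinct $y,y_1,\dots,y_r$ among $P$ consecutive sites, and all $1\le n\le N$,*
$$v(y+nP)\leftarrow\sigma\Big(\gamma+\sum_{\nu=1}^r\alpha_\nu v(y_\nu+nP)\Big).$$
*The markers end at known positions and at a known level not below $\Lambda$.*

*Proof.* (i) Put $g=|\alpha|+1$, and choose $c_1,c_2\ge0$ with $gc_1-(g-\alpha)c_2=\gamma$. Apply (5.1) with the weight and bias pairs $(g,\Lambda-c_1)$ and $(\alpha-g,\Lambda-c_2)$. For large $\Lambda$ only markers transmit.

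(ii) Use (i) to add $2V-2v(y)\ge0$ at $y'$. The pair $(2,\Lambda/4+V)$ then makes the value at $y'$ equal to its original content plus $3\Lambda/2$. In the opposite direction apply $(4,3\Lambda/2)$ and then $(-4,5\Lambda/4)$. If $\Lambda\ge20V$, only the new markers transmit in these two layers. Their net effect is to subtract $\Lambda$ at $y$.

(iii) The $N$ windows of length $P$ are disjoint. By (ii), operation (i) is available at any position in them. First clear $v(y)$, using $\alpha=0$ and $\gamma=-V$. The linear map that adds $\sum_\nu\alpha_\nu v(y_\nu)$ to $v(y)$ has determinant one, so it is a product of shears between adjacent coordinates of the window. Perform them by (i), with constants so large that nothing is truncated. The result differs from the desired affine image by a constant vector. Correct this site by site, using (i) with $\alpha=0$, which also applies $\sigma$. □

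**Lemma 5.** *Take the array of Theorem 4 for $t_0=3$. There is a DDCNN with $s=2$ and rational masks, periodic after $j_0$ layers with some period $j_1$, which satisfies (a) and has the following property. For $J=j_0+(t-1)j_1$, the components of $z_1(t),\dots,z_t(t)$ occur at distinct positions of $\sigma(\Phi^{(J)}(x))$, for an admissible input with $u_i=2-x_{d+1-i}$.*

*Proof.* Let $\rho(1),\rho(2),\dots$ be $0,2,2,2-x_d,\dots,2-x_1,0,0,\dots$. A block of $P$ sites consists, from left to right, of a port, $q$ inbox sites, $q$ state sites, $q$ scratch sites, two spare sites, and a home site.

At the start of period $t$ we require the following configuration. The homes of the consecutive blocks $1,\dots,t$ carry markers of level $\Lambda_0$. The state sites of block $n$ hold $z_n(t)$. The first port holds $\rho(t)$, and the sites to its left hold $\rho(t+1),\rho(t+2),\dots$. All other contents are zero.

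One period uses Lemma 4 as follows.

1. Copy the state of each block to the inbox of the next. Each copy has distance $P-q$, so Lemma 4(iii) applies. Block $t+1$ receives $z_t(t)=0$.
2. Evaluate (3.1) from port, inbox and state into the scratch sites. Copy the result to the state sites, and clear port, inbox and scratch.
3. Move the states one site to the left, and shift the division into blocks with them. The first port now holds $\rho(t+1)$, and the other ports hold zero.
4. Move the markers back and forth until their level is large compared with $\Lambda_0$. Let marker $n$ assign the content $\Lambda_0$ to home $n$, and then to home $n+1$.
5. Move marker $n$ to the spare site just left of home $n$, and let $\Lambda$ be its level. Apply (5.1), transmitting leftwards, with weight $-\Lambda$ and bias $\Lambda_0-1$.

The last layer erases the markers and leaves all spare sites zero. The entries $\Lambda_0$ at homes $1,\dots,t+1$ serve as the markers of the next period. The contents in steps 1–3 are bounded independently of $t$, $d$ and $\Lambda_0$, so one sufficiently large $\Lambda_0$ works for all periods.

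It remains to produce the first configuration. Put $\Lambda_1=(2/3)^{P-1}\Lambda_0$, which we may take as large as needed. The mask $(1,0,0)$ gives $\Phi^{(1)}=(x,0,0)$. Next use two layers whose only nonzero weight is $w_0$, with $(w_0,b_0)=(-1,2-\Lambda_1)$ and then $(1,-\Lambda_1)$. This gives

$$\Phi^{(3)}=(2-x_1,\dots,2-x_d,\,2,\,2,\,\Lambda_1,\,\Lambda_1,\,0,\,0).$$

One layer (5.1), transmitting rightwards with weight $-\Lambda_1$ and bias $\Lambda_1-1$, erases the second entry $\Lambda_1$. Moving the remaining marker $P-1$ sites to the right gives the configuration for $t=1$. Every period starts from uniformly bounded values and uses the same layers, so (a) holds. □

## 6 Approximation Scheme and Proofs of the Main Results

### 6.1 Universality and rates

*Proof of Theorems 1 and 2.* Take the network of Section 4 or of Section 5. Property (a) has been proved. In both cases $x\mapsto u(x)$ is an invertible affine map with $u(\Omega)\subset[1,3]^d$. By (4.4) or Lemma 5, the state components at a time $t\asymp J$ are output neurons in (1.2), multiplied by a fixed factor in $(0,1]$.

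Let $\ell$ be the largest integer with $C_04^d2^{d\ell}\le t$. For the finitely many $J$ with $\ell<1$ take $c=0$. Otherwise put $N=2^{\ell-1}-1$ and $X=2^{d\ell/2}$. Then $N+1\asymp J^{1/d}$ and $X\asymp\sqrt J$, with constants depending on $d$.

Let $g(u)=\sum_{\|k\|_\infty\le N}\widehat g_ke^{\mathrm ik\cdot u}$ be a real trigonometric polynomial. Write $\widehat g_k=\alpha_{k,1}e^{\mathrm i}+\alpha_{k,-1}e^{-\mathrm i}$ with real $\alpha_{k,\pm1}$. Since $|\cos2|<1/2$, we have $\alpha_{k,1}^2+\alpha_{k,-1}^2\le2|\widehat g_k|^2$. Taking real parts and using Parseval's identity gives

$$g(u)=\sum_{k,\varepsilon}\alpha_{k,\varepsilon}\cos(k\cdot u+\varepsilon),\qquad\sum_{k,\varepsilon}\alpha_{k,\varepsilon}^2\le2\|g\|_\infty^2.$$

Replace each cosine by the feature $Y_{k,\varepsilon}$ of Theorem 4. There are at most $2X^2$ features, each using its own two neurons. By (3.2) and the Cauchy–Schwarz inequality, we obtain $f_{J,c}\in\mathcal H_J$ with

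$$\|c\|_2\le2\|g\|_\infty,\qquad\|g\circ u-f_{J,c}\|_{C(\Omega)}\le2X2^{-X}\|g\|_\infty. \tag{6.1}$$

For (b), use Tietze's theorem to extend $f\circ u^{-1}$ from $u(\Omega)$ to a continuous $2\pi$-periodic function $F$ with $\|F\|_\infty=\|f\|_{C(\Omega)}$. Its tensor product Fejér means converge uniformly to $F$ and are bounded by $\|F\|_\infty$. Apply (6.1) to the mean of degree $N$.

For (c), extend $f$ to $\mathbb R^d$ with comparable Hölder norm. Multiply $f\circ u^{-1}$ by a smooth cutoff that equals 1 on $[1,3]^d$ and is supported in $[0,4]^d$, and extend periodically. The result $F$ satisfies $\|F\|_{C^r}\le C_{d,r}\|f\|_{C^r(\Omega)}$. Jackson's theorem gives a trigonometric polynomial $g$ of degree at most $N$ in each variable with

$$\|F-g\|_\infty\le C_{d,r}(N+1)^{-r}\|F\|_{C^r}.$$

The error in (6.1) decays faster than any power of $J$, and (c) follows. □

**Remark 1.** The classical lower bound is as follows. Let $\mathcal H\subset C(\Omega)$ have dimension at most $n$. Choose $n+1$ interior points $x^{(i)}$ separated by a multiple of $n^{-1/d}$. Some functional $\sum_i\lambda_i\delta_{x^{(i)}}$ with $\sum_i|\lambda_i|=1$ annihilates $\mathcal H$. Place disjoint smooth bumps at these points, with the signs of the $\lambda_i$ and height $c_{d,r}n^{-r/d}$. For small $c_{d,r}>0$ their sum lies in the unit ball of $C^r(\Omega)$, and its distance from $\mathcal H$ is at least that height. Taking $n=d+Js$ shows that (c) is sharp. The bound does not apply when the hidden parameters are adapted to $f$.

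### 6.2 Necessity of distributed biases

*Proof of Theorem 3.* Suppose that all entries of the bias mask equal a number $b$, and that (a) and the relaxed form of (b) hold. Then every map $x\mapsto\sigma(\Phi^{(j)}(x)-b)$ is injective on $\Omega$. Otherwise all later layers would identify two points, contrary to (b).

Let $W^j$ be the $j$-fold convolution power of $w$. Put $\gamma_1=0$ and $\gamma_{j+1}=(\gamma_j-b)\sum_mw_m$. We claim that for all $j$ and $d$,

$$\phi_i^{(j)}(x)=(W^j*x)_i+\gamma_j,\qquad js<i\le d,\quad x\in\Omega. \tag{6.2}$$

This holds for $j=1$. Assume it for $j$, and suppose that $\gamma_j-b<\|W^j\|_1$. Take $d=(js+1)^2$. The components (6.2) with $i$ a multiple of $js+1$ depend on disjoint groups of variables. So all $js+1$ of them are smaller than $b$ on a nonempty open subset of $\Omega$. There $\sigma(\Phi^{(j)}-b)$ is piecewise affine and takes values in a coordinate subspace of dimension $d-1$, which contradicts injectivity.

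Hence $\gamma_j-b\ge\|W^j\|_1$. In every dimension, the components (6.2) are therefore at least $b$, and (1.1) gives (6.2) for $j+1$.

By (6.2) and (a), the norms $\|W^j\|_1$ are bounded. The symbol $\widetilde w(z)=\sum_mw_mz^m$ satisfies $|\widetilde w(z)|^j\le\|W^j\|_1$ for $|z|=1$, so $|\widetilde w|\le1$ on the unit circle. Thus convolution with $w$ does not increase Euclidean norms, and $f_{J,c}$ has Lipschitz constant at most $\|c\|_2$. Uniform limits with bounded coefficient vectors are then Lipschitz. This contradicts (b) for $f(x)=\sqrt{|x_1|}$. □

Theorem 3 leaves open whether a stationary DCNN can be universal with unbounded hidden layers or coefficients. We also do not know the smallest filter length for which Theorem 1 holds.
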